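# Relaxed Hungarian Scalings and Diagonal Dominance in Finite $p$-Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hook, Pestana, Tisseur, and Hogg showed that the max-balanced Hungarian scaling of a matrix is more diagonally dominant than any essentially different scaling and row reordering, provided that dominance is measured in a $p$-norm and $p$ exceeds a threshold depending on the competitor. We treat every finite $p\ge1$. For a fully indecomposable $n\times n$ matrix with $\tau$ nonzeros we construct a relaxed Hungarian scaling, depending on $p$, that is at least as dominant as every Hungarian scaling and approaches the max-balanced one as $p\to\infty$. Its dominance measure is within a factor $(12\kappa)^{1/p}$ of the optimum over all scalings and row permutations. Here $\kappa\le\min\{n,\tau^{2/3}\}$, and $\kappa=\tau^{1/2}$ if no column has more than $\tau^{1/2}$ nonzeros. By contrast, max-balancing, and every other method that reorders by an optimal assignment, can lose a factor of order $(\tau/\log^3n)^{1/p}$. The relaxed scaling is also within $(12n)^{1/p}$ of optimal simultaneously for all measures that combine the $p$th powers of the rowwise dominance ratios by a symmetric gauge function. For rational data and fixed rational $p$ these factors are attained in polynomial time. Unless P = NP, no polynomial-time method can lower the exponent in any of the bounds $\tau^{1/2}$, $\tau^{2/3}$, and $n$.

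**Key words.** diagonal scaling, Hungarian scaling, max-balancing, diagonal dominance, assignment problem, approximation algorithm, sparse matrices

**AMS subject classifications.** 65F35, 15A12, 15A60, 68Q17, 90C27

## 1. Introduction

Before a linear system with matrix $A\in\mathbb C^{n\times n}$ is solved, $A$ is often replaced by

$$B=PD_1AD_2,\tag{1.1}$$

where $P$ is a permutation matrix and $D_1,D_2$ are real, diagonal, and nonsingular. We write $\mathcal B(A)$ for the set of matrices (1.1) with no zero on the diagonal. A member of $\mathcal B(A)$ is a *Hungarian scaling* if its diagonal entries have modulus one and no entry has larger modulus. Its permutation is then an *optimal assignment*, that is, it maximizes the modulus of the product of the diagonal entries.

Olschowka and Neumaier [13] introduced these scalings for Gaussian elimination. Duff and Koster [6] developed them for sparse direct solvers, and Benzi, Haws, and Tůma [1] for iterative solvers. Their success is usually attributed to increased diagonal dominance. Hook, Pestana, Tisseur, and Hogg [10] made this precise using the measure

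$$\Delta_p(B)=\Big(\sum_{i=1}^n r_i(B)\Big)^{1/p},\qquad r_i(B)=\sum_{j\ne i}\frac{|b_{ij}|^p}{|b_{ii}|^p},\qquad 1\le p<\infty.\tag{1.2}$$

We call $r_i(B)$ the *score* of row $i$. They apply the max-balancing of Schneider and Schneider [18] to a Hungarian scaling and obtain a matrix $M$. Their main result [10, Thm. 3.8] says that each essentially different $B\in\mathcal B(A)$ has $\Delta_p(M)<\Delta_p(B)$ once $p$ is large enough.

How large $p$ must be depends on $B$, so the theorem does not identify the best scaling at any given $p$. For a fixed $p$ it yields only that $\Delta_p(M)^p$ is within a factor $\tau$ of optimal, where $\tau$ is the number of nonzeros of $A$. We therefore ask how close to the optimum one can get efficiently at a given $p$, and whether an optimal assignment is the right permutation for the purpose.

We answer both questions for fully indecomposable $A$, the class on which $M$ is defined. Our main result, Theorem 3.5, concerns a matrix $R_p\in\mathcal B(A)$ that we call a *relaxed Hungarian scaling*. It satisfies $\Delta_p(R_p)\le\Delta_p(M)$ for every $p$, so it inherits the inequality of [10]. It also obeys the bounds in Table 1.1, which hold against all competitors at once. If the optimal assignment is unique, then $R_p$ is an exact minimizer of $\Delta_p$ beyond an explicit threshold that depends only on $A$ (Corollary 3.6). As $p\to\infty$ it approaches $M$, up to the order of the rows (Theorem 3.7).

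**Table 1.1.** *Worst-case ratio of $\Delta_p^p$ to its infimum over $\mathcal B(A)$, for fully indecomposable $A$. Here $d$ is the largest number of nonzeros in a column, $\epsilon>0$ is arbitrary, and $p$ is fixed and rational in the last column.*

| Matrices | Bound for $M$, from [10] | Any method using an optimal assignment | Bound for $R_p$ | NP-hard to achieve |
|---|---|---|---|---|
| $d\le\tau^{1/2}$ | $\tau$ | $\Omega(\tau/\log^3n)$ | $12\tau^{1/2}$ | $\tau^{1/2-\epsilon}$ |
| all, in terms of $\tau$ | $\tau$ | $\Omega(\tau/\log^3n)$ | $12\tau^{2/3}$ | $\tau^{2/3-\epsilon}$ |
| all, in terms of $n$ | $n^2$ | $\Omega(n^2/\log^5n)$ | $12n$ | $n^{1-\epsilon}$ |

For a fixed permutation, minimizing $\Delta_p$ is Osborne's balancing problem [15], so the difficulty lies in choosing the permutation. Saad [17] gives heuristics that reorder for diagonal dominance. Young, Tarjan, and Orlin [21] and Orlin and Végh [14] give faster algorithms for exact and approximate forms of max-balancing, and Tunnell, Selvitopi, and Li [20] do so for approximate optimal assignments. We know of no earlier approximation guarantee or hardness result for the joint choice of permutation and scaling at finite $p$.

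Our construction adds an exponential penalty to the dual of the assignment problem while keeping its constraints. Without the constraints it would be the Sinkhorn scaling of a Hadamard power of $|A|$, which Sharify, Gaubert, and Grigori [19] use to approach optimal assignments. The limiting behavior of exponential penalties is studied by Cominetti and San Martín [5]. We choose the permutation by an averaging argument based on Birkhoff's theorem, which Benzi and Uçar [2] have used in a different way to build preconditioners. To treat all symmetric norms together we bound sums of the $k$ largest scores, as Goel and Meyerson [8] do in other problems.

Section 2 collects the background. Section 3 constructs $R_p$, proves its properties, and shows how to compute it. Section 4 proves the lower bounds in Table 1.1.

## 2. Background on Hungarian scaling and diagonal dominance

Let $E=\{(i,j):a_{ij}\ne0\}$ and $\tau=|E|$. Let $d_j$ be the number of nonzeros in column $j$, and let $d=\max_jd_j$. A *transversal* is a permutation $\sigma$ with $(\sigma(j),j)\in E$ for all $j$, and we call these positions *matched*. The matrix $P_\sigma$ moves row $\sigma(j)$ to position $j$.

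Throughout, $n\ge2$ and $A$ is *fully indecomposable*. This means that $P_\sigma A$ is irreducible for some transversal $\sigma$, and hence for all. Equivalently, the bipartite graph with edge set $E$ is connected and every position in $E$ is matched by some transversal [4, sect. 4.2]. The hypothesis in [10] is stated as irreducibility of $A$, but it is the reordered matrix that is max-balanced there, so full indecomposability is what is needed. Every row and column has at least two nonzeros. We put

$$\kappa=\max\big\{\tau^{1/2},\ \min\{d,\tau^{2/3}\}\big\}.\tag{2.1}$$

Then $2\le\kappa\le\min\{n,\tau^{2/3}\}$. Moreover $\kappa=\tau^{1/2}$ if $d\le\tau^{1/2}$, and $\kappa=\tau^{2/3}$ if $d>\kappa$.

### 2.1. Max-balanced Hungarian scalings

A matrix $M$ is *max-balanced* if

$$\max_{i\in\mathcal I,\,j\notin\mathcal I}|m_{ij}|=\max_{i\in\mathcal I,\,j\notin\mathcal I}|m_{ji}|$$

for every nonempty proper subset $\mathcal I$ of the indices. The set $\mathcal B(A)$ contains a max-balanced Hungarian scaling $M$, whose moduli are unique up to the order of the rows [10, Thms. 3.6 and 3.7]. The next theorem builds on a lexicographic characterization due to Rothblum, Schneider, and Schneider [16].

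**Theorem 2.1** ([10, Thm. 3.8]). *If $B\in\mathcal B(A)$ is not a row scaling of a max-balanced Hungarian scaling of $A$, then there is a $p'$ such that $\Delta_p(M)<\Delta_p(B)$ for all $p\ge p'$.*

Let $\lambda=\max_{i\ne j}|m_{ij}|$. Letting $p\to\infty$ in Theorem 2.1 shows that $\max_{i\ne j}|b_{ij}/b_{ii}|\ge\lambda$ for all $B\in\mathcal B(A)$. Hence

$$\Delta_p(M)^p\le(\tau-n)\lambda^p\le\tau\,\Delta_p(B)^p,\tag{2.2}$$

which is the bound for $M$ in Table 1.1.

### 2.2. Other measures of diagonal dominance

A *symmetric gauge function* $\Phi$ is a norm on $\mathbb R^n$ that is invariant under permutations and sign changes of the coordinates. We define

$$\Delta_{p,\Phi}(B)=\Phi\big(r_1(B),\dots,r_n(B)\big)^{1/p}.$$

These measures belong to the general family proposed in [10, eq. (1.2)]. The $1$-norm gives $\Delta_p$. The $\infty$-norm with $p=1$ gives the classical row dominance ratio.

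We use two standard facts [3, Chaps. II and IV]. By Fan's theorem, if $x,y\ge0$ and, for each $k$, the sum of the $k$ largest entries of $x$ is at most the corresponding sum for $y$, then $\Phi(x)\le\Phi(y)$ for every $\Phi$. By Birkhoff's theorem, every doubly stochastic matrix is a convex combination of permutation matrices.

## 3. Relaxed Hungarian scaling

Fix $p\in[1,\infty)$ and put $w_{ij}=p\log|a_{ij}|$ for $(i,j)\in E$. For $u,v\in\mathbb R^n$ let $X=(x_{ij})$ be given by

$$x_{ij}=\exp(w_{ij}-u_i-v_j)\ \text{ on }E,\qquad x_{ij}=0\ \text{ elsewhere}.$$

Hungarian scalings arise from minimizing $\sum_i(u_i+v_i)$ subject to $x_{ij}\le1$. For a parameter $\theta\ge2$ we consider instead the convex problem

$$\text{minimize}\quad F(u,v)=\theta\sum_{i=1}^n(u_i+v_i)+\sum_{(i,j)\in E}x_{ij}\quad\text{subject to } x_{ij}\le1.\tag{3.1}$$

Its constraints are linear in $(u,v)$. For every transversal $\sigma$,

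$$\sum_i(u_i+v_i)=\sum_jw_{\sigma(j)j}-\sum_j\log x_{\sigma(j)j}.\tag{3.2}$$

Adding a constant to $u$ and subtracting it from $v$ changes nothing, so we normalize $u_1=0$.

### 3.1. Properties of the relaxed problem

Let $W=\max_E|w_{ij}|$ and $U=2nW+\tau$.

**Lemma 3.1.** *Problem (3.1) has a unique solution. Every feasible point whose value is within $1$ of the minimum satisfies*

$$e^{-U}\le x_{ij}\le1\ \text{ on }E,\qquad |u_i|,|v_j|\le2n(U+W).\tag{3.3}$$

*At the solution there is a matrix $\Lambda\ge0$, supported where $x_{ij}=1$, such that all row and column sums of $X+\Lambda$ equal $\theta$.*

*Proof.* The point with $u=0$ and all $v_j=W$ is feasible and has $F\le\theta nW+\tau$. Any feasible point with $F\le\theta nW+\tau+1$ has $\sum_i(u_i+v_i)\le nW+\tau$. Apply (3.2) to a transversal through $(i,j)$. Since all $\log x_{k\ell}\le0$ on $E$, we get $-\log x_{ij}\le U$. Thus $|u_i+v_j|\le U+W$ on $E$, and connectivity gives the rest of (3.3).

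A minimizer exists by compactness. It is unique because $F$ is strictly convex in the variables $\log x_{ij}$, which determine $(u,v)$. The last assertion is the Karush–Kuhn–Tucker condition for the constraints $w_{ij}-u_i-v_j\le0$. ∎

From now on $(u,v)$ and $X$ denote the solution. Let $\rho_i$ and $c_j$ be the row and column sums of $X$, and put

$$T=T_\theta=\sum_Ex_{ij}-n=\sum_j(c_j-1).$$

By Lemma 3.1, each column of $X$ either contains an entry equal to one or has $c_j=\theta\ge2$. In both cases

$$c_j-1\ge e^{-U},\qquad\sum_{i:\,x_{ij}<1}x_{ij}\le2(c_j-1).\tag{3.4}$$

In particular $T\ge e^{-U}>0$. The number $T$ bounds every competitor from below, whatever its permutation.

**Lemma 3.2.** *For $B\in\mathcal B(A)$ let $\mu_i=\max_j|b_{ij}/b_{ii}|^p\ge1$. Then*

$$T\le\sum_{i=1}^n\big(r_i(B)+\theta\log\mu_i\big).$$

*Proof.* Let $\sigma$ be the transversal of $B$. Dividing each row of $B$ by its largest modulus gives a feasible point $(u',v')$ of (3.1) with $x'_{\sigma(i)j}=|b_{ij}/b_{ii}|^p/\mu_i$. By (3.2), the inequality $F(u,v)\le F(u',v')$ reads

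$$-\theta\sum_j\log x_{\sigma(j)j}+T+n\le\theta\sum_i\log\mu_i+\sum_i\frac{1+r_i(B)}{\mu_i}.$$

The first term on the left is nonnegative, and $\mu_i\ge1$. ∎

### 3.2. Properties of relaxed Hungarian scaled and reordered matrices

The unit entries of $X$ need not contain a transversal, so we may have to match smaller entries and then scale them up. In this subsection $\theta\in\{\kappa,2\tau\}$. Call column $j$ *heavy* if $d_j>\theta$ and *light* otherwise. Then

$$\theta^2\ge\tau,\qquad\text{and}\qquad\theta^3=\tau^2\ \text{ if there is a heavy column.}\tag{3.5}$$

Given a transversal $\sigma$, define $\alpha,\beta\ge0$ by setting, for each matched position $(i,j)$,

$$(\alpha_i,\beta_j)=\begin{cases}(0,\ x_{ij}^{-1}-1)&\text{if $j$ is light},\\ (x_{ij}^{-1}-1,\ 0)&\text{if $j$ is heavy}.\end{cases}$$

The matrix

$$R^\sigma=P_\sigma\operatorname{diag}\big((1+\alpha_i)e^{-u_i}\big)^{1/p}\,A\,\operatorname{diag}\big((1+\beta_j)e^{-v_j}\big)^{1/p}\tag{3.6}$$

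has diagonal entries of modulus one. To choose $\sigma$ we give each $(i,j)\in E$ the cost

$$\gamma_{ij}=(x_{ij}^{-1}-1)\,g_{ij},\qquad g_{ij}=\frac\theta\tau+\begin{cases}(c_j-1)/T&\text{if $j$ is light},\\ \rho_i/\theta&\text{if $j$ is heavy},\end{cases}\tag{3.7}$$

and put $\gamma(\sigma)=\sum_j\gamma_{\sigma(j)j}$.

**Lemma 3.3.** *Some transversal has $\gamma(\sigma)\le3$. If $T<\theta/2$, some transversal has $\gamma(\sigma)=0$.*

*Proof.* The matrix $(X+\Lambda)/\theta$ is doubly stochastic and supported on $E$. By Birkhoff's theorem there is a random transversal that matches $(i,j)$ with probability $(x_{ij}+\Lambda_{ij})/\theta$. This probability is $x_{ij}/\theta$ when $x_{ij}<1$.

By (3.4), the expected number of matched entries with $x_{ij}<1$ is at most $2T/\theta$. If this is less than one, then some transversal matches only unit entries and has cost zero.

In general the expected cost is

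$$\frac1\theta\sum_E(1-x_{ij})g_{ij}\le1+\sum_{j\text{ light}}\frac{d_j(c_j-1)}{\theta T}+\sum_{j\text{ heavy}}\sum_i\frac{\rho_i}{\theta^2}.$$

The sum over light columns is at most one. There are at most $\tau/\theta$ heavy columns, and $\sum_i\rho_i\le\tau$. So the last sum is empty or is at most $\tau^2/\theta^3=1$, by (3.5). ∎

**Lemma 3.4.** *For every transversal $\sigma$, with $\gamma=\gamma(\sigma)$,*

$$\Delta_p(R^\sigma)^p\le T+\gamma\max\{T,\theta\}+\tfrac14\gamma^2\theta,\qquad\max_ir_i(R^\sigma)\le n+\gamma\theta+\tfrac14\gamma^2\theta.$$

*Proof.* Let

$$Z=\sum_i\alpha_i+\sum_j\beta_j,\quad Y=\sum_j(c_j-1)\beta_j,\quad V=\sum_i\rho_i\alpha_i,\quad Q=\Big(\sum_i\alpha_i\Big)\Big(\sum_j\beta_j\Big).$$

By (3.7) and (3.5),

$$\gamma=\frac{\theta Z}{\tau}+\frac YT+\frac V\theta\ge\frac YT+\frac{Z+V}{\theta}.\tag{3.8}$$

If no column is heavy, then $Q=0$. Otherwise $Q\le Z^2/4\le\gamma^2\tau^2/(4\theta^2)=\gamma^2\theta/4$.

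The $p$th powers of the moduli of the entries of $R^\sigma$ are the numbers $x_{ij}(1+\alpha_i)(1+\beta_j)$. Expanding the product and using $x_{ij}\le1$, we see that their total is at most $n+T+Y+Z+V+Q$. Their sum over any one row is at most $n+Z+V+Q$. The diagonal contributes $n$ to the total, and both bounds follow from (3.8). ∎

Let $R(\theta)$ be the matrix (3.6) for a transversal of least cost. A *relaxed Hungarian scaling* $R_p$ of $A$ is whichever of $R(\kappa)$ and $R(2\tau)$ has the smaller value of $\Delta_p$. Ties may be broken arbitrarily.

**Theorem 3.5.** *Let $A\in\mathbb C^{n\times n}$, $n\ge2$, be fully indecomposable, let $1\le p<\infty$, and let $\kappa$ be given by (2.1). Then the following hold for every $B\in\mathcal B(A)$.*

(i) *If $|b_{ij}|\le|b_{ii}|$ for all $i,j$, then $\Delta_p(R_p)\le\Delta_p(B)$. In particular $\Delta_p(R_p)\le\Delta_p(M)$.*

(ii) $\Delta_p(R_p)\le(12\kappa)^{1/p}\Delta_p(B)$.

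(iii) $\Delta_{p,\Phi}(R_p)\le(12n)^{1/p}\Delta_{p,\Phi}(B)$ *for every symmetric gauge function $\Phi$.*

*Proof.* First take $\theta=2\tau$. Then $T\le\tau-n<\theta/2$, so the least cost is zero by Lemma 3.3. Hence $R(2\tau)$ is a Hungarian scaling with $\Delta_p(R(2\tau))^p=T_{2\tau}$. If $B$ is as in (i), then all $\mu_i=1$, and Lemma 3.2 gives $T_{2\tau}\le\Delta_p(B)^p$. This proves (i).

Now take $\theta=\kappa$ and $T=T_\kappa$. By Lemma 3.3, either the least cost is zero, or it is at most $3$ and $\kappa\le2T$. In both cases Lemma 3.4 and $\kappa\le n$ give

$$\Delta_p(R(\kappa))^p\le\tfrac{23}2T,\qquad\max_ir_i(R(\kappa))\le\tfrac{25}4n.\tag{3.9}$$

The scores of the Hungarian scaling $R(2\tau)$ are less than $n$. Therefore

$$\Delta_p(R_p)^p\le12T,\qquad\max_ir_i(R_p)\le12n.\tag{3.10}$$

We use no other property of $R_p$ in the rest of the proof.

Write $r_i=r_i(B)$. Since $\mu_i\le\max\{1,r_i\}$, we have $\log\mu_i\le r_i/e$. As $\kappa\ge2$, it follows that

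$$r_i+\kappa\log\mu_i\le(1+\kappa/e)\,r_i\le\kappa r_i.\tag{3.11}$$

Lemma 3.2 now gives $T\le\kappa\Delta_p(B)^p$, and (ii) follows from (3.10).

For (iii), let $s_k(\cdot)$ be the sum of the $k$ largest scores, and relabel the scores of $B$ so that $r_1\ge\dots\ge r_n$. If $r_k\ge1$, then

$$s_k(R_p)\le12nk\le12n\,s_k(B).$$

If $r_k<1$, then $\mu_i=1$ for all $i\ge k$. Lemma 3.2 and (3.11) give

$$T\le\kappa\sum_{i<k}r_i+nr_k\le n\,s_k(B),$$

so again $s_k(R_p)\le12T\le12n\,s_k(B)$. Fan's theorem completes the proof. ∎

By (i), Theorem 2.1 remains true with $R_p$ in place of $M$. Part (ii) also holds for the columnwise measure. Indeed $\Delta_p(R_p^T)=\Delta_p(R_p)$, while $\Delta_p(B^T)$ is the value of $\Delta_p$ at the matrix obtained by dividing each column of $B$ by the modulus of its diagonal entry.

When the optimal assignment is unique, the threshold in Theorem 2.1 can be made independent of the competitor.

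**Corollary 3.6.** *If some $B\in\mathcal B(A)$ has $\Delta_p(B)\le1$, then $R_p$ minimizes $\Delta_p$ over $\mathcal B(A)$. This is the case whenever the optimal assignment of $A$ is unique and*

$$p\ge\frac{\log(\tau-n)}{\log(1/\lambda)}.$$

*Proof.* Every $B$ with $\Delta_p(B)\le1$ satisfies the hypothesis of Theorem 3.5(i). This proves the first claim. The second follows from (2.2) once we show that $\lambda<1$.

Suppose that $|m_{ij}|=1$ with $i\ne j$. Let $\mathcal I$ be the set of indices reachable from $j$ along entries of modulus one. No such entry leaves $\mathcal I$, so by max-balance none enters it, and thus $i\in\mathcal I$. We obtain a cycle of off-diagonal entries of modulus one, which gives a second optimal assignment. ∎

The max-balanced scaling is recovered in the limit, whether or not the optimal assignment is unique. The proof adapts that of [10, Thm. 3.2].

**Theorem 3.7.** *Every sequence $p\to\infty$ has a subsequence along which $R_p$ converges to a max-balanced Hungarian scaling of $A$.*

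*Proof.* Pass to a subsequence on which the parameter $\theta$ and the transversal $\sigma$ of $R_p$ are constant. By (3.3) the vectors $u/p$ and $v/p$ are bounded, so we may assume that they converge to $\bar u$ and $\bar v$. By (3.8), all $\alpha_i$ and $\beta_j$ are at most $3\tau/\theta$. Hence $R_p$ converges to

$$H=P_\sigma\operatorname{diag}(e^{-\bar u})A\operatorname{diag}(e^{-\bar v}).$$

We have $|h_{ii}|=1$ and $|h_{ij}|=\lim x_{\sigma(i)j}^{1/p}\le1$, so $H$ is a Hungarian scaling.

Fix a nonempty proper subset $\mathcal I$ of the indices. Let $s$ and $s'$ be the largest entries of $P_\sigma X$ in the blocks $\mathcal I\times\mathcal I^c$ and $\mathcal I^c\times\mathcal I$. These two blocks of $P_\sigma(X+\Lambda)$ have equal sums, because all its row and column sums equal $\theta$. If $s'<1$, then $P_\sigma\Lambda$ vanishes on the second block, so $s\le\tau s'$. If $s'=1$, this inequality is trivial. By symmetry $s'\le\tau s$ as well. Taking $p$th roots and passing to the limit shows that $H$ is max-balanced. ∎

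**Example 3.8.** For the matrix of [10, Ex. 3.11], the optimal assignment is unique and

$$M=\begin{bmatrix}1&e^{-1/2}&e^{-9/4}\\ e^{-1/2}&1&e^{-15/4}\\ 0&e^{-9/4}&1\end{bmatrix}.$$

The third column has a larger $p$-norm than the third row for every finite $p$. A small diagonal similarity therefore reduces $\Delta_p$, and $M$ is never a minimizer. By Corollary 3.6, $R_p$ is a minimizer for all $p\ge2\log5\approx3.22$.

### 3.3. Relaxed Hungarian algorithm

The construction can be summarized as follows.

**Algorithm 3.9** (relaxed Hungarian scaling). *Given a fully indecomposable $A$ and $p\ge1$, this algorithm returns $R_p$.*

1. For $\theta=\kappa$ and for $\theta=2\tau$, carry out steps 2–4.
2. Solve the convex problem (3.1).
3. Find a transversal $\sigma$ of least total cost for the costs (3.7).
4. Form $R(\theta)=R^\sigma$ by (3.6).
5. Return the one of the two matrices with the smaller $\Delta_p$.

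Step 3 is an ordinary assignment problem. The next result shows that finite precision suffices throughout.

**Theorem 3.10.** *Fix a rational $p\ge1$. Let $A$ be fully indecomposable with rational real and imaginary parts, and let $\epsilon\in(0,1)$ be rational. In time polynomial in the bit size of $A$ and in $\log(1/\epsilon)$, one can compute a permutation and rational scalings whose result satisfies Theorem 3.5(ii) and (iii), and satisfies (i) up to a factor $1+\epsilon$.*

*Proof.* The numbers $W$ and $U$ are polynomially bounded in the size of $A$. For fixed $u$, the best feasible $v$ in (3.1) is

$$v_j(u)=\max\Big\{\max_i(w_{ij}-u_i),\ \log\Big(\theta^{-1}\sum_ie^{w_{ij}-u_i}\Big)\Big\},$$

where $i$ runs over the nonzeros of column $j$. The function $u\mapsto F(u,v(u))$ is finite and convex, and it can be evaluated to any number of bits in polynomial time. By (3.3) its minimizer lies in a known box.

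The ellipsoid method minimizes a convex function with such an evaluation oracle over a box to within $\epsilon_1$, in time polynomial in the input size and in $\log(1/\epsilon_1)$ [9, Thm. 4.3.13]. Let $\widetilde X$ correspond to the resulting feasible point, with $\epsilon_1\le1$. Both $X$ and $\widetilde X$ satisfy (3.3), and the second derivative of the exponential is at least $e^{-U}$ on $[-U,0]$. Thus

$$\tfrac12e^{-U}\sum_E(\log\widetilde x_{ij}-\log x_{ij})^2\le\epsilon_1.$$

So $X$, $u$, and $v$ can be computed to any polynomial number of bits.

The denominators $x_{ij}$ and $T$ in (3.7) are at least $e^{-U}$, so the costs can be computed to such accuracy too. Solving the assignment problem for the rounded costs gives a transversal whose true cost is within $\epsilon_2$ of the least, in time polynomial in the input size and in $\log(1/\epsilon_2)$.

Take $\epsilon_2$ to be a small constant multiple of $\epsilon e^{-U}/\tau$. Since $T\ge e^{-U}$, the bounds of Lemma 3.4 then grow by a relative amount that is at most a small constant multiple of $\epsilon$. Round the scalings in (3.6), and make the comparison in step 5, to the same relative accuracy. This gives (i) up to a factor $1+\epsilon$. The slack between (3.9) and (3.10) absorbs the errors, so (3.10) still holds, and it implies (ii) and (iii). ∎

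## 4. Lower bounds for scaling and reordering

Row scaling does not change the scores, so in this section we assume that $B\in\mathcal B(A)$ has diagonal entries of modulus one. We index the entries of $B$ by their positions in $A$. The $p$th power of the modulus in position $(i,j)$ has the form $|a_{ij}|^p\xi_i\eta_j$ with $\xi,\eta>0$, and we call it the *value* of that entry. Matched entries have value one, and $S=\Delta_p(B)^p$ is the total value of the unmatched entries. Conversely, a transversal and any $\eta>0$ determine $\xi$, and hence a member of $\mathcal B(A)$.

### 4.1. Rings and pipes

A *ring* is a square block with ones in positions $(a,a)$ and $(a,a+1)$, with indices taken modulo its order. It has exactly two transversals, which we call *straight* and *shifted*, respectively.

A *pipe* is built from a directed graph with layers $\mathcal V_0,\dots,\mathcal V_K$, where $K\ge2$ and $|\mathcal V_0|=|\mathcal V_K|=1$. All arcs lead from a layer to the next. Within each layer all outdegrees are equal and all indegrees are equal. Let $q_\ell\ge1$ be the number of arcs entering $\mathcal V_\ell$, and put

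$$q=\sum_\ell q_\ell,\qquad\omega=K(q_1\cdots q_K)^{1/K},\qquad L=K\lceil\log_2q\rceil.$$

To attach the pipe from row $i$ to column $j$ of a matrix, identify $\mathcal V_0$ with row $i$ and $\mathcal V_K$ with column $j$. Give each inner vertex a new row and a new column, with a one where they meet, called its *loop*. For each arc, put a one in the row of its tail and the column of its head. The pipe is *idle* if all its loops are matched.

**Lemma 4.1.** *Consider a pipe from row $i$ to column $j$.*

(i) *If it is idle, then $S\ge\omega(\xi_i\eta_j)^{1/K}$.*

(ii) *If it is not idle, then row $i$ is matched by one of its arcs, and $\xi_i\eta_j\ge S^{-(K-1)}$.*

(iii) *If it is idle and $\xi_i\eta_j\le2^{-L}$, then its inner vertices can be scaled so that its arcs have total value at most one.*

*Proof.* (i) All arcs are unmatched. Let $z_\ell$ be the geometric mean of the values of the arcs entering $\mathcal V_\ell$. By regularity, $z_\ell$ is the geometric mean of $\xi$ on $\mathcal V_{\ell-1}$ times that of $\eta$ on $\mathcal V_\ell$. The loops have value one, so $z_1\cdots z_K=\xi_i\eta_j$. Two applications of the arithmetic–geometric mean inequality give

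$$S\ge\sum_\ell q_\ell z_\ell\ge\omega(\xi_i\eta_j)^{1/K}.$$

(ii) An inner vertex with an unmatched loop has a matched incoming arc and a matched outgoing arc. Any inner endpoint of these arcs again has an unmatched loop. Continuing in both directions, we obtain a path of matched arcs from $i$ to $j$. The product of their values is one. It also equals $\xi_i\eta_j$ times the values of $K-1$ unmatched loops, each of which is at most $S$.

(iii) Let $z=(\xi_i\eta_j)^{1/K}\le1/q$. On each inner layer $\mathcal V_\ell$ set $\eta=z^\ell/\xi_i$ and $\xi=1/\eta$. Every arc then has value $z$. ∎

We use two kinds of pipe, with $N=2^h$ and $h\ge2$.

- The *short pipe* has layers of sizes $1,N,1$. Here $K=2$ and $\omega=q=2N$.
- The *long pipe of degree $\delta$*, where $1\le\delta\le N$, starts with a binary out-tree of depth $h$. It continues with $h^2$ successive $\delta$-regular bipartite graphs between layers of size $N$, and ends with a binary in-tree of depth $h$.

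For the long pipe $K=h^2+2h$ and $h^2N\delta\le q\le KN\delta$. Since $N\delta\le4^h$,

$$\omega\ge K(N\delta)^{1-2/(h+2)}\ge KN\delta/16.$$

Thus both kinds satisfy

$$\omega\ge q/16,\qquad\omega\ge2,\qquad L=O(h^3),\qquad L=O(q).\tag{4.1}$$

### 4.2. Scalings that use an optimal assignment

The following examples show that no choice of scaling can compensate for using an optimal assignment. They apply to max-balancing, to all other Hungarian scalings, and to the equilibration of Knight, Ruiz, and Uçar [12] when it is combined with an optimal assignment, as in [10, sect. 4].

**Theorem 4.2.** *Let $p\ge1$, and let $h\ge2$ and $1\le\delta\le2^h$ be integers. There is a fully indecomposable matrix $A$ with $n=\Theta(h^22^h)$, $\tau=\Theta(n\delta)$, $d\le\tau^{1/2}$, and a unique optimal assignment $\pi$, such that*

$$\inf_{D_1,D_2}\Delta_p(P_\pi D_1AD_2)^p=\Omega(\tau),\qquad\inf_{B\in\mathcal B(A)}\Delta_p(B)^p=O(\log^3n).$$

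*The implied constants are absolute.*

*Proof.* Take a ring of order $L+1$ and attach a long pipe of degree $\delta$ from row $0$ to column $0$. Replace the entry $(0,0)$ by $2^{1/p}$. The matrix is irreducible with a nonzero diagonal, so it is fully indecomposable. The estimates for $n$ and $\tau$ follow by counting, and $\tau=\Theta(q)$. Also $d=\max\{4,\delta+1\}$, so $d^2\le4N\delta\le\tau$.

An optimal assignment must match $(0,0)$. This forces the pipe to be idle and the ring to be straight. Then $2\xi_0\eta_0=1$, and Lemma 4.1(i) gives $S\ge\omega/2=\Omega(\tau)$.

Now let the ring be shifted and the pipe idle. Set $\eta_a=2^{L+1-a}$ for $a=1,\dots,L+1$, where the index $L+1$ means $0$. The unmatched ring entries $(a,a)$ with $1\le a\le L$ have value $2$, and $\xi_0\eta_0=2^{-L}$. By Lemma 4.1(iii) we can achieve $S\le2L+2=O(\log^3n)$. ∎

Taking $\delta=2^h$ gives $\tau=\Theta(n^2/\log^2n)$, which accounts for the last row of Table 1.1.

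### 4.3. Polynomial-time methods

We now show that the exponents in Theorem 3.5 cannot be lowered. Encoding truth values by the two matchings of an even cycle is a standard device, familiar from the hardness proofs for matching problems in [7].

**Theorem 4.3.** *Fix a rational $p\ge1$, a number $\epsilon>0$, and a symmetric gauge function $\Phi$ in each dimension. Suppose that a polynomial-time algorithm, given a fully indecomposable zero–one matrix $A$, returns a permutation and rational scalings whose result $R\in\mathcal B(A)$ has one of the following guarantees for all $B\in\mathcal B(A)$:*

(i) $\Delta_p(R)^p\le\tau^{1/2-\epsilon}\Delta_p(B)^p$ *whenever $A$ has at most six nonzeros in each row and column;*

(ii) $\Delta_p(R)^p\le\tau^{2/3-\epsilon}\Delta_p(B)^p$;

(iii) $\Delta_{p,\Phi}(R)^p\le n^{1-\epsilon}\Delta_{p,\Phi}(B)^p$.

*Then* P = NP.

*Proof.* We may assume $\epsilon<1/2$. We reduce from satisfiability of a formula with $m$ clauses, each on three distinct variables [7]. We may assume that $m$ is large. By treating components separately, we may also assume that the variable–clause incidence graph is connected.

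*The common frame.* Let $L$ be a positive integer, specified below. A variable with $o$ occurrences receives a ring of order $o(3L+1)$. The straight transversal means "true" and the shifted one means "false". The occurrences are assigned to the rows $a=0,\ 3L+1,\ 2(3L+1),\dots$. The *port* of an occurrence is the entry $(a,a+1)$ if the literal is unnegated, and $(a,a)$ if it is negated. Thus a port is matched exactly when its literal is false.

For a clause with ports $(i_s,j_s)$, $s=1,2,3$, we will add a *link* from row $i_s$ to column $j_{s+1}$, with $s$ taken modulo $3$.

Suppose that the formula is satisfiable, and match the rings according to a satisfying assignment. We claim that they can be scaled so that

$$\begin{gathered}\xi_{i_s}\eta_{j_{s+1}}=2^{-L}\text{ for every link, and every unmatched ring entry}\\ \text{has value at most $2$, and at most $1$ in a port row.}\end{gathered}\tag{4.2}$$

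Write $\eta_j=2^{y_j}$. In each clause, rotate the labels so that port $1$ is unmatched. Set $y=3L$ on the column matched to row $i_1$, and $y=0$ on column $j_1$. Set $y=2L$ on both ring columns that meet row $i_2$, and $y=L$ on both that meet row $i_3$.

The assigned numbers lie in $[0,3L]$, and the column pairs of successive ports are $3L$ steps apart. So we can interpolate $y$ between them with steps of size at most one. The unmatched ring entry in row $a$ has value $2^{\pm(y_{a+1}-y_a)}$, and (4.2) follows.

*Parts (i) and (ii).* Let each link consist of two pipes. For (i) use long pipes of degree one and put $\zeta=1/2$. For (ii) use short pipes and put $\zeta=2/3$. Take $L$ as in section 4.1.

In case (i), every row and column has at most six nonzeros. In both cases $2^h\le\tau=O(m\omega)$, by (4.1). The matrix has a nonzero diagonal. Its directed graph is strongly connected, since each clause links its three rings cyclically and the formula is connected. So the matrix is fully indecomposable.

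If the formula is satisfiable, let all pipes be idle. Then (4.2) and Lemma 4.1(iii) give a scaling with

$$S\le6m(3L+1)+6m=O(mh^3).$$

Suppose that the formula is unsatisfiable, and consider any transversal and scaling. If some pipe is not idle, then the other pipe of its link is idle, because their common row is matched only once. Lemma 4.1(i) and (ii) give $S\ge\omega S^{-(K-1)/K}$, so

$$S\ge\omega^{K/(2K-1)}\ge\omega^\zeta.$$

If all pipes are idle, then each ring is straight or shifted. Some clause has all three ports matched, and for that clause

$$\prod_s\xi_{i_s}\eta_{j_{s+1}}=\prod_s\xi_{i_s}\eta_{j_s}=1.$$

One of its links therefore has $\xi_{i_s}\eta_{j_{s+1}}\ge1$, and Lemma 4.1(i) gives $S\ge\omega\ge\omega^\zeta$.

The bounds in the satisfiable and unsatisfiable cases differ by a factor

$$\Omega\big(\tau^\zeta/(m^2h^3)\big).\tag{4.3}$$

Choose $h=\lceil(3/\epsilon)\log_2m\rceil$. The matrix then has polynomial size and $\tau^\epsilon\ge m^3$, so (4.3) exceeds $2\tau^{\zeta-\epsilon}$ for large $m$. Estimating $\Delta_p(R)^p$ thus decides satisfiability.

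*Part (iii).* Take $L=h$, and make $N=2^h$ copies of every ring. Let each link be an $N\times N$ block of ones, joining the copies of row $i_s$ to the copies of column $j_{s+1}$. The matrix is fully indecomposable as before, and $n=3m(3h+1)N$.

If the formula is satisfiable, scale all copies as in (4.2). Link entries then have value $1/N$, so every row has score at most $2$.

Suppose that the formula is unsatisfiable, and put $f=\lfloor N/(8m)\rfloor$. We claim that $S\ge f^2-f$ for every transversal and scaling. For any $f$ matched entries of the matrix, the Cauchy–Schwarz inequality gives

$$\Big(\sum\xi_i\Big)\Big(\sum\eta_j\Big)\ge f^2,\tag{4.4}$$

where the sums run over their rows and their columns. If some link contains $f$ matched entries, then the submatrix they span has total value at least $f^2$. Its matched entries contribute $f$, and the claim follows.

Otherwise fewer than $3mf$ link entries are matched, and they meet at most $6mf$ ring copies. Each variable has at least $N-6mf\ge2f$ other copies, and each of these is straight or shifted. Select $f$ copies in the same state, and give the variable the corresponding truth value.

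Some clause is false under this assignment, so its ports are matched in all the selected copies. Let $\widehat\xi_s$ and $\widehat\eta_s$ be the sums of $\xi$ and $\eta$ over the selected copies of row $i_s$ and column $j_s$. By (4.4),

$$\prod_s\widehat\xi_s\widehat\eta_{s+1}=\prod_s\widehat\xi_s\widehat\eta_s\ge f^6.$$

Hence one link contains unmatched entries of total value at least $f^2$. This proves the claim.

Let $\mathbf 1$ be the vector of ones. Averaging over permutations gives $\Delta_{p,\Phi}(R)^p\ge n^{-1}\Delta_p(R)^p\,\Phi(\mathbf1)$. In the satisfiable case some $B$ has $\Delta_{p,\Phi}(B)^p\le2\Phi(\mathbf1)$, so guarantee (iii) forces $\Delta_p(R)^p\le2n^{2-\epsilon}$.

Choose $h=\lceil(5/\epsilon)\log_2m\rceil$, so that $n^\epsilon\ge m^5$. In the unsatisfiable case

$$\Delta_p(R)^p\ge f^2-f=\Omega\big(n^2/(m^4h^2)\big),$$

which exceeds $4n^{2-\epsilon}$ for large $m$. Again the algorithm decides satisfiability. ∎

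**Remark 4.4.** All transversals of a zero–one matrix are optimal assignments. So although the choice among optimal assignments does not affect the dominance of a Hungarian scaling [10, sect. 2.1], it becomes NP-hard once all scalings are allowed.

**Remark 4.5.** Taking $h=\lceil\sqrt m\,\rceil$ in the proof gives matrices of size $2^{O(\sqrt m)}$. The exponential time hypothesis excludes algorithms for satisfiability that run in time $2^{o(m)}$ [11]. Under that hypothesis, the factors in Theorem 4.3 can therefore be replaced by $\tau^{1/2}/\log^8\tau$, $\tau^{2/3}/\log^8\tau$, and $n/\log^{11}n$.

## 5. Conclusion

For a fully indecomposable matrix, the max-balanced Hungarian scaling is the limit of a family of scalings $R_p$ that carry a guarantee at every finite $p$. The matrix $R_p$ is never worse than a Hungarian scaling in the measure $\Delta_p$, and it is exactly optimal whenever $\Delta_p\le1$ is attainable. In general it reduces the worst-case loss in $\Delta_p^p$ from $\tau$ to $O(\tau^{2/3})$, and to $O(\tau^{1/2})$ when no column has more than $\tau^{1/2}$ nonzeros. In terms of the dimension the loss falls from $n^2$ to $O(n)$, and this last bound holds for all the measures $\Delta_{p,\Phi}$ simultaneously. Theorem 4.2 shows that such gains require giving up the optimal assignment. Theorem 4.3 shows that the exponents are the best possible in polynomial time unless P = NP.

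These are worst-case results about diagonal dominance. The matrix $R_p$ may have off-diagonal entries of modulus greater than one, and we have not tested its effect on pivoting or on iterative solvers. Our running time bound also relies on a general convex programming method. A practical implementation would need a solver for (3.1) that exploits its network structure.
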